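\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ind}[1]{\mathbf{1}(#1)}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\RT}{\mathbf{R}_T^{*}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}

\title{Sharp Lower Bounds on the Bayes Risk for Two Equally Likely Classes of Poisson Spike Trains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Spike trains with non-random intensities are Poisson processes, and the Bayes risk of classifying them has several known upper bounds. In this paper we ask how small this risk can be for two equally likely classes at a given Bhattacharyya distance $\beta$. We prove that it is at least $1/2-\sqrt{\beta/e}$ and that the constant $e$ is optimal. Equivalently, the total variation distance between two finite Poisson processes is at most $\sqrt{2/e}$ times the $L^2$ distance between the square roots of their intensities. The proof rests on a sharp moment inequality: the mean absolute deviation of an infinitely divisible law is at most $\sqrt{2/e}$ times its standard deviation, and the Poisson law of mean $1/2$ is extremal. We also find the least Bayes risk exactly for all sufficiently small $\beta$ and for all $\beta\ge8$. It is attained by proportional intensities, and as $\beta\to\infty$ it is asymptotically twice the classical lower bound. The exact value for intermediate $\beta$ remains open.
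\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{pike} trains in neuroscience and photon arrivals in optical communication carry information in both the number and the timing of their events. The classification of such data has been studied in \cite{chol,rong,ppr}. Pawlak, Pabian and Rzepka \cite{ppr} consider non-random intensities. They bound the Bayes risk from above through the variance of a stochastic integral, and they study the consistency of plug-in rules. They also compare their bounds with the Bhattacharyya bound of \cite{rong}, using two proportional intensities as a test case.

To see how far such bounds can be improved, one needs the least Bayes risk compatible with a given Bhattacharyya distance $\beta$. For arbitrary distributions and equal priors it is $\frac12(1-\sqrt{1-e^{-2\beta}})$, see \cite{kailath}. Combined with the formula for the Hellinger distance between Poisson processes \cite{reiss,leskela}, this is to our knowledge the best lower bound in terms of $\beta$ available for spike trains. It gives $\TV\le\|\sqrt{\lambda_1}-\sqrt{\lambda_2}\|$ for the total variation distance between processes with intensities $\lambda_1,\lambda_2$. For a single Poisson count the constant $1$ is known to improve to $\sqrt{2/e}$ \cite{roos,adell}. That result says nothing about event times, which could supply further information.

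In this paper we show that the constant $\sqrt{2/e}$ holds for all pairs of integrable intensities. For equal priors, and for $\beta$ sufficiently small or $\beta\ge8$, we show further that a proportional pair has exactly the least Bayes risk. Thus in these two ranges the test case of \cite{ppr} contains the extremal problem. The extremal pair itself is known in optics, where it describes the optimized displacement receiver of Takeoka and Sasaki \cite{ts}. Our contribution is the converse.

The main tool is the inequality $\E|V-\E V|\le\sqrt{(2/e)\Var V}$ for infinitely divisible $V$. For symmetric laws the optimal constant is the Gaussian value $\sqrt{2/\pi}$, which follows from a pointwise comparison of characteristic functions \cite{kleb}. This comparison fails without symmetry. We use instead optimality conditions for the L\'evy measure, in the spirit of \cite{mz}, and insert them into the Fock space isometry of \cite{lp}. Orthogonal expansions were used for a sharp $L^1$--$L^2$ inequality in the opposite direction, for Rademacher sums, in \cite{lo}.

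Section~\ref{sec:rule} describes the problem and the extremal example. Section~\ref{sec:bounds} gives the moment inequality and the lower bounds. Section~\ref{sec:plug} applies them to plug-in rules. The longer proofs are in the appendices.

We write $\ind{A}$ for an indicator, $y_+=\max(y,0)$ and $y_-=\max(-y,0)$. Also, $\E[V;A]$ means $\E[V\ind{A}]$, $\|\cdot\|$ is the norm of $L^2[0,T]$, and $u\sim v$ means $u/v\to1$.

\section{Bayes Classification Rule}
\label{sec:rule}

\noindent A spike train $\mathbf{x}=[t_1,\ldots,t_N;N]$ is observed on $[0,T]$. The classes $\omega_1,\omega_2$ have prior probability $1/2$ throughout. Under $\omega_i$ the counting process $N(t)$ is Poisson with an integrable intensity $\lambda_i\ge0$, and its occurrence density is
\begin{equation}
f_i(\mathbf{x})=\exp\Big(-\int_0^T\lambda_i(t)dt\Big)\prod_{j=1}^N\lambda_i(t_j).
\label{eq:dens}
\end{equation}
Integrals of occurrence densities include the sum over $N$. The Bayes rule selects the class with the larger density, and its risk is
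\begin{equation}
\RT=\frac12\int\min(f_1,f_2)=\frac{1-\TV}{2},\qquad \TV=\frac12\int|f_1-f_2|.
\label{eq:risk}
\end{equation}
Put $a_i=\sqrt{\lambda_i}$ and
\[
H=\|a_1-a_2\|,\qquad \beta=\beta(T)=H^2/2 .
\]
By \eqref{eq:dens}, $\int\sqrt{f_1f_2}=e^{-\beta}$. The classical bounds \cite{kailath} therefore read
\begin{equation}
\frac12\Big(1-\sqrt{1-e^{-2\beta}}\Big)\le\RT\le\frac12e^{-\beta}.
\label{eq:classical}
\end{equation}
The upper bound is attained by intensities with disjoint supports and equal integrals. Our candidate for the other extreme is the following.

\begin{example}
\label{ex:count}
Let $p$ be a probability density on $[0,T]$, let $H>0$, $y\ge0$, and take
\[
\lambda_1=(y+H)^2p,\qquad\lambda_2=y^2p .
\]
Then $\beta=H^2/2$. Consider the rule that selects $\omega_2$ exactly when there is no spike. For the best $y$ its risk is
\begin{equation}
r(\beta)=\frac12\min_{y\ge0}\Big\{e^{-(y+H)^2}+1-e^{-y^2}\Big\},\qquad H=\sqrt{2\beta}.
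\label{eq:r}
\end{equation}
This is the error probability in \cite[Eq.~(24)]{ts} for an ideal detector.

Note that $1-2r(\beta)=\max_y\int_y^{y+H}2se^{-s^2}ds$. The integrand has maximum $\sqrt{2/e}$, at $s=1/\sqrt2$. For large $H$, comparison with $y=0$ shows that the minimizer in \eqref{eq:r} satisfies $y=O(e^{-H^2/2})$. Hence
\begin{equation}
r(\beta)=\frac12-\sqrt{\frac{\beta}{e}}+O(\beta^{3/2})\quad(\beta\to0),
\qquad
r(\beta)\sim\frac12e^{-2\beta}\quad(\beta\to\infty).
\label{eq:rasym}
\end{equation}
The lower bound in \eqref{eq:classical} behaves like $\frac12-\sqrt{\beta/2}$ and $\frac14e^{-2\beta}$, respectively.
\end{example}

\begin{remark}
The assumptions $\mathbf{A1}$ and $\mathbf{A2}$ of \cite{ppr} require $0<\delta\le\lambda_i\le C$ and a positive long-run average rate. They allow $\lambda_1=\lambda_2$, so a decaying bound on the risk also needs a measure of separation such as $\beta$. Our lower bounds use neither assumption. The minimizer in \eqref{eq:r} is positive, so Example~\ref{ex:count} satisfies both if $p$ is uniform and the intensities equal a common positive constant after $T$. The ratio $C/\delta$ that it needs tends to $1$ as $\beta\to0$ and to infinity as $\beta\to\infty$.
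\end{remark}

\section{The Bayes Rule and Risk: Sharp Bounds}
\label{sec:bounds}

\subsection{The Stochastic Part of the Decision Function}

\noindent Let $N(t)$ have intensity $\lambda$, and let $dM(t)=dN(t)-\lambda(t)dt$. The random part of the Bayes decision function in \cite{ppr} is an integral $\int_0^Tg\,dM$ with non-random $g$. If $\int_0^Tg^2\lambda<\infty$, such an integral is centered and infinitely divisible, with variance $\int_0^Tg^2\lambda$. We wish to maximize its first absolute moment for a given variance.

By Kolmogorov's representation, the centered infinitely divisible laws of variance $1/2$ are those of the variables $X_\mu$ with
\begin{equation}
\log\E e^{itX_\mu}=\frac12\int\frac{e^{itx}-1-itx}{x^2}\,\mu(dx).
\label{eq:kolm}
\end{equation}
Here $\mu$ is a probability measure on $\mathbb{R}$, and the integrand equals $-t^2/2$ at $x=0$. The Gaussian part of $X_\mu$ has variance $\mu\{0\}/2$, and its L\'evy measure is $\nu(dx)=\mu(dx)/(2x^2)$ on $x\ne0$. We write $\av{\cdot}$ for the average over $x$ with respect to $\mu$.

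Let $m=\sup_\mu\E|X_\mu|$. For the point mass $\delta_1$, the variable $X_{\delta_1}+1/2$ is Poisson with mean $1/2$, and $\E|X_{\delta_1}|=e^{-1/2}$. Together with the Cauchy--Schwarz inequality this gives
\begin{equation}
e^{-1/2}\le m\le2^{-1/2}.
\label{eq:m}
\end{equation}
We call $\mu$ a maximizer if $\E|X_\mu|=m$. The first lemma shows that maximizers exist.

\begin{lemma}
\label{lem:exist}
If $\E|X_{\mu_n}|\to m$, then a subsequence of $(\mu_n)$ converges weakly to a maximizer.
\end{lemma}

A maximizer cannot be improved by adding or removing jumps. This has the following consequences.

\begin{lemma}
\label{lem:opt}
Let $\mu$ be a maximizer, $X=X_\mu$, $q=\Pp(X<0)$ and $G(y)=\E(X+y)_-$. Let $I_x$ be the open interval with endpoints $0$ and $-x$.

(a) We have $\Pp(X=0)=0$ and $q\le m$.

(b) For $\mu$-almost every $x$ we have $|x|\le1$, $\Pp(X=-x)=0$, and
\[
G(x)=\frac m2-qx+\frac{mx^2}2,\qquad \Pp(X\in I_x)=m|x|,\qquad \E[|X|;X\in I_x]=\frac{mx^2}2 .
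\]

(c) If $\mu\{0\}>0$, then the smooth density of $X$ equals $m$ at the origin.
\end{lemma}

These facts control the orthogonal expansion of a linear combination of $X_-$ and $\ind{X<0}$. The result is an inequality involving only $q/m$ and four moments of $\mu$.

\begin{lemma}
\label{lem:main}
In the setting of Lemma~\ref{lem:opt}, put $\eta=1-q/m\ge0$ and $b=2-2\eta-x$. Let $0\le\theta\le1/2$ and $\sigma=1-\theta$. Then
\begin{equation}
\sqrt e\,\big\{\sigma^2\av{b}+2\sigma\theta+\theta^2(1-\eta)\big\}
\ge(1-\theta\eta)^2+\tfrac12\av{(\sigma b+\theta)^2}+\tfrac18\av{(\sigma(2-x^2)+\theta x)^2}+S,
\label{eq:main}
\end{equation}
where $S$ is a non-negative number satisfying
\begin{equation}
S\ge\big(\sqrt e-\tfrac{13}8\big)(1-2\theta\eta)-\tfrac16\av{\sigma\big((1-x)^2+2\eta x\big)+\theta(1-x-\eta)}.
\label{eq:tail}
\end{equation}
\end{lemma}

Using Lemma~\ref{lem:main} first with $\theta=0$ and then with $\theta=1/6$ identifies the maximizers.

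\begin{theorem}
\label{thm:id}
The only maximizers are $\delta_1$ and $\delta_{-1}$. Consequently, every infinitely divisible $V$ with $0<\Var V<\infty$ satisfies
\[
\E|V-\E V|\le\sqrt{\frac2e\Var V}.
\]
Equality holds if and only if $V$ is distributed as an affine function of a Poisson variable of mean $1/2$.
\end{theorem}

Lemmas~\ref{lem:exist}--\ref{lem:main} and Theorem~\ref{thm:id} are proved in Appendix~B.

\subsection{The Bayes Risk}

\noindent Our first lower bound holds at every separation.

\begin{theorem}
\label{thm:tv}
For equal priors, every $T$ and all integrable intensities,
\begin{equation}
\RT\ge\frac12-\sqrt{\frac{\beta(T)}e},
\qquad\text{equivalently}\qquad
\TV\le\sqrt{\frac2e}\,\big\|\sqrt{\lambda_1}-\sqrt{\lambda_2}\big\|.
\label{eq:tv}
\end{equation}
The number $e$ cannot be replaced by a larger one.
\end{theorem}

\begin{proof}
For $0\le s\le1$ let $\bar a_s=sa_1+(1-s)a_2$. Let $f^{(s)}$ and $\E_s$ be the occurrence density and the expectation for the intensity $\bar a_s^2$. For $0<s<1$, differentiation of \eqref{eq:dens} gives $\partial_sf^{(s)}=f^{(s)}U_s$, where
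\[
U_s=\int_0^T\frac{2(a_1-a_2)}{\bar a_s}\,\big(dN-\bar a_s^2dt\big)
\]
and $0/0=0$. Hence
\begin{equation}
\TV\le\frac12\int_0^1\E_s|U_s|\,ds .
\label{eq:path}
\end{equation}
Under $\E_s$ the variable $U_s$ is centered and infinitely divisible, with variance $4H^2$. Theorem~\ref{thm:id} and \eqref{eq:risk} now give \eqref{eq:tv}. Sharpness follows from Example~\ref{ex:count} and \eqref{eq:rasym}.
\end{proof}

The same proof applies to Poisson processes with finite intensity measures on any measurable space. The bound improves on \eqref{eq:classical} for $0<\beta\le0.3$, but it is of no use for large $\beta$. The next result gives the exact answer at both ends of the range.

\begin{theorem}
\label{thm:exact}
There is an absolute constant $\beta_0>0$ with the following property. If $0<\beta\le\beta_0$ or $\beta\ge8$, then for equal priors and every $T>0$,
\[
\min\big\{\RT:\ \lambda_1,\lambda_2\text{ integrable},\ \beta(T)\le\beta\big\}=r(\beta).
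\]
The minimum is attained by the proportional intensities of Example~\ref{ex:count}.
\end{theorem}

The proof is in Appendix~C. For small $\beta$ it uses compactness and gives no numerical value of $\beta_0$. By \eqref{eq:rasym}, the lower bound in \eqref{eq:classical} is too small by a factor tending to $2$ as $\beta\to\infty$.

\begin{remark}
Suppose that an optical signal $\pm s(t)$ with mean photon number $\bar n=\|s\|^2$ is added to a local field $\ell(t)$ chosen in advance, and that all photon arrival times are recorded. Then $\lambda_{1,2}=|\ell\pm s|^2$, so $\beta(T)\le2\bar n$. For $\bar n\le\beta_0/2$ and for $\bar n\ge4$, Theorem~\ref{thm:exact} shows that no choice of $\ell$ and no decision rule improves on the receiver of \cite{ts}. If $\ell$ may depend on past arrivals, Dolinar's receiver \cite{dolinar,cgz} comes arbitrarily close to the lower bound in \eqref{eq:classical} with $\beta=2\bar n$. Thus the restriction to non-random intensities is essential.
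\end{remark}

\section{Plug-in Classification Rules}
\label{sec:plug}

\noindent Let $\widehat\lambda_1,\widehat\lambda_2$ be non-negative integrable estimates obtained from $L$ training trains, and let $\widehat f_1,\widehat f_2$ be the corresponding densities \eqref{eq:dens}. The plug-in rule selects the class with the larger $\widehat f_i$. Denote by $\mathbf{R}_{L,T}$ its risk given the training data. The consistency theorem of \cite{ppr} assumes uniform convergence of the estimates. Theorem~\ref{thm:tv} gives a quantitative statement with an optimal constant.

\begin{theorem}
\label{thm:plug}
For known equal priors, all integrable intensities and all such estimates,
\[
\mathbf{R}_{L,T}-\RT\le\sqrt{\frac2e}\,\sum_{i=1}^2\Big\|\sqrt{\widehat\lambda_i}-\sqrt{\lambda_i}\Big\|.
\]
No smaller constant is valid for all intensities and all values of the estimates.
\end{theorem}

\begin{proof}
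We use the standard plug-in comparison \cite[Ch.~2]{dgl}. The excess risk is the integral of $|f_1-f_2|/2$ over the set where the two rules disagree. On this set $|f_1-f_2|\le|\widehat f_1-f_1|+|\widehat f_2-f_2|$. Now apply \eqref{eq:tv} to each pair $(\widehat\lambda_i,\lambda_i)$.

For sharpness take the intensities of Example~\ref{ex:count} with $y=1/\sqrt2$, and let
\[
\widehat\lambda_1=(y+H/2-H^2)^2p,\qquad\widehat\lambda_2=(y+H/2+H^2)^2p .
\]
Both rules compare $N$ with a threshold that tends to $1/2$ as $H\to0$, but in opposite directions. For small $H$ they always disagree, so the excess risk is $e^{-y^2}-e^{-(y+H)^2}\sim\sqrt{2/e}\,H$. The sum of the two norms is $H+2H^2$.
\end{proof}

\section{Concluding Remarks}

\noindent For two equally likely classes of Poisson spike trains we have found the optimal constant in the bound of total variation by the Hellinger distance of the intensities. We have also found the least Bayes risk at small and at large Bhattacharyya distance. In those ranges, no use of spike timing does better than the best problem in which only the presence of a spike matters.

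We conjecture that $\RT\ge r(\beta(T))$ holds at every separation, but we have not proved this for $\beta_0<\beta(T)<8$. Unequal priors and more than two classes also remain to be studied.

\appendices

\section{}

This appendix records the orthogonal expansion that we need. Let $X=X_\mu$, let $f$ be a Borel function of at most linear growth, and put $\Phi(y)=\E f(X+y)$. Define
\[
\nabla_x\Phi(y)=\frac{\Phi(y+x)-\Phi(y)}x\quad(x\ne0),\qquad\nabla_0\Phi=\Phi'.
\]
The operator $\nabla_0$ is needed only if $\mu\{0\}>0$, and then $\Phi$ is smooth. We have
\begin{equation}
\E f(X)^2=\sum_{n=0}^\infty\frac1{2^nn!}\int\big(\nabla_{x_1}\cdots\nabla_{x_n}\Phi(0)\big)^2\,d\mu^{n}.
\label{eq:pars}
\end{equation}

Indeed, by \cite[Theorem~1.1]{lp}, a square integrable functional $F$ of a Poisson process with $\sigma$-finite intensity measure $\nu$ satisfies
\[
\E F^2=\sum_{n\ge0}\frac1{n!}\int(\E D_{x_1}\cdots D_{x_n}F)^2d\nu^n,
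\]
where $D_xF$ is the change in $F$ caused by adding a point at $x$. Apply this to the jumps of $X$, conditionally on its Gaussian part $Z$, which has variance $v=\mu\{0\}/2$. Then apply to each integrand the Hermite expansion
\[
\E g(Z)^2=\sum_{j\ge0}\frac{v^j}{j!}\Big(\frac{d^j}{dy^j}\E g(Z+y)\Big|_{y=0}\Big)^2 .
\]
Collecting the terms with the same $n+j$ gives \eqref{eq:pars}.

For the identity function only the term $n=1$ is present. Polarization of \eqref{eq:pars} therefore gives
\begin{equation}
\Psi(y):=\E[Xf(X+y)]=\frac12\int\nabla_w\Phi(y)\,\mu(dw).
\label{eq:stein}
\end{equation}

\section{}

By scaling, every centered infinitely divisible $V$ of finite variance satisfies
\begin{equation}
\E V_-=\tfrac12\E|V|\le\tfrac m2\sqrt{2\Var V}.
\label{eq:scale}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Along a subsequence, $\mu_n$ converges vaguely to a measure $\mu$ of mass at most one. The integrand in \eqref{eq:kolm} is continuous and vanishes at infinity. Hence $X_{\mu_n}$ converges in law to the centered variable $X_\mu$ defined by \eqref{eq:kolm}, whose variance is $\mu(\mathbb{R})/2$. The second moments are bounded, so $\E|X_\mu|=m$. By \eqref{eq:scale}, $\mu(\mathbb{R})=1$, and the convergence is weak.
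\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
The function $G$ is convex and $1$-Lipschitz, and $G(0)=m/2$. Its left and right derivatives at $y$ are $-\Pp(X+y\le0)$ and $-\Pp(X+y<0)$.

(a) Let $N_s$ be Poisson with mean $s$ and independent of $X$. Applying \eqref{eq:scale} to $X+y(N_s-s)$ gives
\[
(1-s)G(-sy)+sG(y-sy)+O(s^2)\le\tfrac m2\sqrt{1+2sy^2}.
\]
For $y>0$ the terms of order $s$ yield $G(y)-G(0)+y\Pp(X\le0)\le my^2/2$. Dividing by $y$ and letting $y\downarrow0$ shows that $\Pp(X=0)=0$. Thus $G'(0)=-q$, and the same expansion gives, for all real $y$,
\begin{equation}
u(y):=G(y)-G(0)+qy\le my^2/2 .
\label{eq:u}
\end{equation}
Taking $y=1$ and using $G(1)\ge0$ gives $q\le m$.

(b) Let $A=\{|x|>\epsilon\}$ with $\epsilon>0$, and let $d=\int_Ax\,\nu(dx)$. For $0<s<1$ write $X=X^s+J^s-sd$, where $J^s$ is compound Poisson with L\'evy measure $s\nu|_A$. Here $X^s$ is independent of $J^s$, centered and infinitely divisible, with variance $(1-s\mu(A))/2$.

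The functions $G_s(y)=\E(X^s+y)_-$ are convex and $1$-Lipschitz, and they converge uniformly to $G$ as $s\downarrow0$. Since $G$ is differentiable at zero, convexity gives $G_s(-sd)=G_s(0)+sdq+o(s)$. Conditioning on the number of jumps of $J^s$, we obtain
\[
\frac m2=\E G_s(J^s-sd)=G_s(0)+s\int_Au\,d\nu+o(s).
\]
By \eqref{eq:scale}, $G_s(0)\le\frac m2\sqrt{1-s\mu(A)}$. Hence
\[
\int_Au\,d\nu\ge\frac m4\mu(A)=\int_A\frac{mx^2}2\,\nu(dx).
\]
Since $\epsilon$ is arbitrary, equality holds in \eqref{eq:u} at $\mu$-almost every $x$.

At such a point the convex function $u$ touches a smooth majorant. It is therefore differentiable there, with $u'(x)=mx$. This says that $\Pp(X=-x)=0$ and $\Pp(X\in I_x)=m|x|$. By its definition, $u(x)=\E[|X+x|;X\in I_x]$. On this event $|X|+|X+x|=|x|$, so $\E[|X|;X\in I_x]=mx^2/2$. The last quantity is at most $\E X_+=\E X_-=m/2$, whence $|x|\le1$.

(c) Let $p_X$ be the density of $X$. Change the variance of the Gaussian part by a small amount $s$ of either sign. By the heat equation, $\E X_-$ changes by $sp_X(0)/2+o(s)$. The right-hand side of \eqref{eq:scale} changes by $sm/2+o(s)$, and equality holds at $s=0$. Thus $p_X(0)=m$.
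\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
We apply \eqref{eq:pars} to $f(y)=2\sigma y_-+\theta\ind{y<0}$. Statements about $x$ are meant $\mu$-almost everywhere.

\emph{Orders zero and one.} Lemma~\ref{lem:opt} gives $\Pp(X+x<0)=q-mx$, and so
\begin{equation}
\frac{\Phi(x)}m=\sigma\big((1-x)^2+2\eta x\big)+\theta(1-x-\eta),\qquad
\frac{\Phi(0)}m=1-\theta\eta,\qquad
\frac{\nabla_x\Phi(0)}m=-(\sigma b+\theta).
\label{eq:phi}
\end{equation}
At $x=0$ the last identity uses part (c).

\emph{The left-hand side.} Formula \eqref{eq:stein} for the function $y_-$ gives $-\E X_-^2=\frac12\av{-q+mx/2}$, that is, $4\E X_-^2=m\av b$. Therefore
\begin{equation}
\E f(X)^2=m\big\{\sigma^2\av b+2\sigma\theta+\theta^2(1-\eta)\big\}.
\label{eq:norm}
\end{equation}

\emph{Order two.} For $x\ne0$ we have, almost surely,
\[
f(X+x)-f(X)=-2\sigma x\ind{X<0}+\big(2\sigma|X+x|-\theta\sgn x\big)\ind{X\in I_x}.
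\]
On $\{X\in I_x\}$ we have $X=-|X|\sgn x$ and $|X|\,|X+x|\le x^2/4$. By \eqref{eq:stein} and Lemma~\ref{lem:opt},
\begin{align*}
\int\nabla_w\nabla_x\Phi(0)\,\mu(dw)=2\nabla_x\Psi(0)
&=2\sigma m-\frac{4\sigma}{|x|}\E\big[|X|\,|X+x|;X\in I_x\big]+\theta mx\\
&\ge m\big(\sigma(2-x^2)+\theta x\big)\ge0 .
\end{align*}
If $\mu\{0\}>0$, then $\Phi''$ is bounded and \eqref{eq:stein} can be differentiated under the integral. Since $2\Psi'(0)=2\sigma m$, the same lower bound holds at $x=0$. By Jensen's inequality in $w$, the term $n=2$ of \eqref{eq:pars} is at least $\frac{m^2}8\av{(\sigma(2-x^2)+\theta x)^2}$.

Let $m^2S$ be the sum of the terms with $n\ge3$. Divide \eqref{eq:pars} by $m^2$, and use \eqref{eq:phi}, \eqref{eq:norm} and $1/m\le\sqrt e$. This proves \eqref{eq:main}.

\emph{Higher orders.} Put
\[
c_j=\frac1m\int\Phi\big((x_1)_++\cdots+(x_j)_+\big)d\mu^j,\qquad
d_n=\sum_{j=0}^n(-1)^j\binom njc_j .
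\]
The function $\Phi$ is non-negative and non-increasing. Hence $c_0\ge c_1\ge\cdots\ge0$ and $c_1\le\av{\Phi(x)}/m$.

Multiplying $\nabla_{x_1}\cdots\nabla_{x_n}\Phi(0)$ by $\prod_i(x_i)_+\in[0,1]$ gives the $n$-fold difference of $\Phi$ at zero with steps $(x_i)_+$. The $\mu^n$-average of this difference is $(-1)^nmd_n$. By Jensen's inequality,
\[
S\ge\sum_{n\ge3}\frac{d_n^2}{2^nn!}\ge\sum_{n\ge3}\frac{2d_n-1}{2^nn!}.
\]
Monotonicity of $(c_j)$ gives $d_3\ge c_0-3c_1$, $d_4\ge c_0-4c_1$, and $d_n\ge c_0-2^{n-1}c_1$ for $n\ge5$. Thus
\[
S\ge\Big(\sqrt e-\frac{13}8\Big)(2c_0-1)-\Big(\frac18+\frac1{48}+\sum_{n\ge5}\frac1{n!}\Big)c_1 .
\]
The last bracket is less than $1/6$. Now \eqref{eq:tail} follows from \eqref{eq:phi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Let $\mu$ be a maximizer. Replacing $X$ by $-X$ if necessary, assume that $q\ge1/2$. We show that $\mu=\delta_1$.

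First take $\theta=0$ in \eqref{eq:main} and use $S\ge0$. With $\xi=2-\sqrt e-2\eta$, completing the square gives
\[
e-2\ge\av{(\xi-x)^2+(1-x^2/2)^2}=\av{1+\xi^2-2\xi x+x^4/4}.
\]
We have $x^4/4\ge0.35x^2-0.35^2$ and $0.35x^2-2\xi x\ge-\xi^2/0.35$. Hence $e-2\ge0.8775-\frac{13}7\xi^2$, which forces $|\xi|>0.29$. On the other hand, $q\ge1/2$ and \eqref{eq:m} give $\eta\le1-2^{-1/2}$, so $\xi\ge\sqrt2-\sqrt e>-0.24$. Therefore $\xi>0.29$, and
\begin{equation}
0\le\eta<0.031.
\label{eq:eta}
\end{equation}

Next take $\theta=1/6$ and put $\varepsilon=1-x\ge0$. Together, \eqref{eq:main} and \eqref{eq:tail} say that $\av P\le0$, where
\begin{align*}
P={}&\Big(1-\frac\eta6\Big)^2+\frac12\Big(1+\frac56(\varepsilon-2\eta)\Big)^2+\frac18\Big(1+\frac32\varepsilon-\frac56\varepsilon^2\Big)^2+\Big(\sqrt e-\frac{13}8\Big)\Big(1-\frac\eta3\Big)\\
&-\frac{5\varepsilon^2+\varepsilon+9\eta-10\varepsilon\eta}{36}-\sqrt e\Big(1+\frac{25}{36}\varepsilon-\frac{17}{12}\eta\Big).
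\end{align*}
On expansion the constant term cancels, and
\[
P=\Big(\frac{85-50\sqrt e}{72}-\frac{10}9\eta\Big)\varepsilon+\frac{26\sqrt e-41}{24}\,\eta+\frac{17}{12}\eta^2+\frac{\varepsilon^2(9-5\varepsilon)^2}{288}.
\]
Here $(85-50\sqrt e)/72>0.0356$, while $10\eta/9<0.0345$ by \eqref{eq:eta}. Also $26\sqrt e>41$. Hence $P\ge0.001\varepsilon$. It follows that $\av\varepsilon=0$, that is, $\mu=\delta_1$.

Thus $m=e^{-1/2}$. The remaining assertions follow by centering and scaling.
\end{proof}

\section{}

By Example~\ref{ex:count}, Theorem~\ref{thm:exact} needs only a lower bound. We may assume that $\beta(T)=\beta$. Indeed, a smaller distance can be raised to $\beta$ by appending a further observation interval, and this cannot increase the Bayes risk.

We begin with notation common to both ranges. Discard the set where $\lambda_1=\lambda_2=0$, and put
\[
z=\log(a_1/a_2)\in[-\infty,\infty],\qquad\rho(dt)=\tfrac12(a_1-a_2)^2dt .
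\]
The measure $\rho$ has total mass $\beta$.

We shall choose a set $B\subset\{z>0\}$, and write $N(B)$ for the number of spikes in it. Let $\kappa_i=\int_B\lambda_i$ and $y=\sqrt{\kappa_2}$. Let $\beta'=\rho(B^c)$, $H'^2=2\beta'$ and $H_B^2=H^2-H'^2$. By the triangle inequality,
\begin{equation}
\sqrt{\kappa_1}\le y+H_B .
\label{eq:tri}
\end{equation}
Factor $f_i=g_ih_i$, where $g_i$ and $h_i$ are the occurrence densities on $B$ and on $B^c$.

Let $\Q$ be the law of the Poisson process on $B^c$ with intensity $a_1a_2$. Its density is $e^{\beta'}\sqrt{h_1h_2}$. Put $Y=\frac12\log(h_1/h_2)$, so that $\Q$-almost surely $Y=\int_{B^c}z\,dN-\frac12\int_{B^c}(\lambda_1-\lambda_2)$. Then
\begin{equation}
\E_\Q Y=-\int_{B^c}\varphi\,d\rho,\qquad\Var_\Q Y=\int_{B^c}\chi\,d\rho,\qquad
\varphi=\frac{\sinh z-z}{\cosh z-1},\qquad\chi=\frac{z^2}{\cosh z-1}.
\label{eq:mom}
\end{equation}
The functions $\varphi,\chi$ are extended by continuity to $z=0,\pm\infty$. We have $|\varphi|\le1$ and $0\le\chi\le2$, and $\varphi$ has the sign of $z$.

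\begin{proof}[Proof of Theorem~\ref{thm:exact} for $\beta\ge8$]
For $0<z<\infty$,
\begin{equation}
1-\varphi=\frac{z-1+e^{-z}}{\cosh z-1}\le\frac z{\cosh z-1},\qquad\chi\le(z+2)(1-\varphi).
\label{eq:elem}
\end{equation}
The second inequality is equivalent to $\tanh(z/2)\le z/2$.

Exchanging the classes if necessary, assume that $\int\varphi\,d\rho\ge0$. Choose $B=\{z>3\beta/2\}$, and put
\[
K=\frac{\kappa_1-\kappa_2}2=\int_B\coth(z/2)\,d\rho,\qquad D=K+\beta',\qquad\Delta=\int_{B^c}(1-\varphi)\,d\rho\ge0 .
\]
Then $\beta\le D\le1.01\beta$ and $D-\Delta\ge\int\varphi\,d\rho\ge0$. By \eqref{eq:mom} and \eqref{eq:elem}, together with $\chi\le2(1-\varphi)$ for $z\le0$,
\begin{equation}
\E_\Q Y=\Delta-\beta',\qquad\Var_\Q Y\le1.75\,\beta\Delta .
\label{eq:mv}
\end{equation}
Write $2\RT=E_0+E_1$, where $E_0$ and $E_1$ are the integrals of $\min(f_1,f_2)$ over $\{N(B)=0\}$ and $\{N(B)\ge1\}$.

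\emph{No spike in $B$.} We have
\[
E_0=\int\min(e^{-\kappa_1}h_1,e^{-\kappa_2}h_2)=e^{-\kappa_1-2\beta'+D}\,\E_\Q e^{-|Y-K|}.
\]
The mean of $K-Y$ is $D-\Delta$, and $0\le D-\Delta\le K+\int_{B^c}\varphi_+d\rho$. By the Cauchy--Schwarz inequality, $(D-\Delta)^2\le D\big(K+\int_{B^c}\varphi_+^2d\rho\big)$. Adding the variance and using $D\ge\beta$, we get
\[
\E_\Q(Y-K)^2\le D^2-D\int_{B^c}\big(1-\varphi_+^2-\chi/\beta\big)d\rho .
\]
We claim that the integrand is at least $0.09(1-\varphi)$. For $z\le0$ it is at least $3/4$, which suffices. For $z>0$ it is at least $(1-\varphi)\{1+\varphi-(z+2)/\beta\}$. The expression in braces is at least $1/4$ if $z\le\beta/2$. If $\beta/2<z\le3\beta/2$, then $z>4$, so $\varphi>0.84$ by \eqref{eq:elem}, and the expression is at least $1.84-1.75$. This proves the claim.

Hence $\E_\Q|Y-K|\le\sqrt{D^2-0.09D\Delta}\le D-0.045\Delta$. Also $\kappa_1+2\beta'\le(y+H)^2$ by \eqref{eq:tri}. Jensen's inequality now gives
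\begin{equation}
E_0\ge e^{-(y+H)^2}(1+0.045\Delta).
\label{eq:E0}
\end{equation}

\emph{At least one spike in $B$.} On this event $g_1\ge e^{2k}g_2$, where $k=3\beta/2-K$. Therefore
\[
E_1\ge(1-e^{-y^2})\int\min(e^{2k}h_1,h_2)=(1-e^{-y^2})\,\E_\Q\exp\big(-\beta'-Y-2(Y+k)_-\big).
\]
The mean of $Y+k$ is $w_0=3\beta/2-D+\Delta\ge0.49\beta$. Since $w_-\le(w-w_0)^2/(4w_0)$ for all real $w$, \eqref{eq:mv} gives $\E_\Q(Y+k)_-\le\Delta$. By Jensen's inequality,
\begin{equation}
E_1\ge(1-e^{-y^2})e^{-3\Delta}\ge1-e^{-y^2}-3y^2\Delta .
\label{eq:E1}
\end{equation}

Finally, the definition of $B$ gives $y\le H/(e^{3\beta/2}-1)$. For $\beta\ge8$ this implies $(y+H)^2\le2\beta+0.001$ and
\[
3y^2e^{(y+H)^2}\le6.1\,\beta e^{-\beta}<0.02 .
\]
Adding \eqref{eq:E0} and \eqref{eq:E1}, we obtain $2\RT\ge e^{-(y+H)^2}+1-e^{-y^2}\ge2r(\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact} for small $\beta$]
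Suppose that no suitable $\beta_0$ exists. Then there is a sequence of problems with $0<H\to0$ and
\begin{equation}
\TV>1-2r(\beta).
\label{eq:contra}
\end{equation}
All limits below are along this sequence, and inequalities hold from some index on. Put $\zeta=\sqrt2H$.

\emph{Step 1: the log-ratio is nearly constant.} In \eqref{eq:path}, the variable $U_s/(2\zeta)$ has the law of $X_\mu$, where $\mu$ is the distribution of
\[
x(t)=\frac{a_1(t)-a_2(t)}{\zeta\,\bar a_s(t)}
\]
under the probability measure $\rho/\beta$. By \eqref{eq:rasym}, \eqref{eq:path} and \eqref{eq:contra}, we can choose $s\in(0,1)$ in each problem so that $\E|X_\mu|\to e^{-1/2}$. By Lemma~\ref{lem:exist} and Theorem~\ref{thm:id}, after passing to a subsequence and possibly exchanging the classes, $\mu\to\delta_1$ weakly. Since
\[
e^z=\frac{1+(1-s)\zeta x}{1-s\zeta x},
\]
it follows that $z/\zeta\to1$ in probability under $\rho/\beta$.

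Choose $B=\{0.9\le z/\zeta\le1.1\}$. Then $\gamma:=H'^2/H^2\to0$. By bounded convergence,
\[
\kappa_2=\int_B\frac{2\,d\rho}{(e^z-1)^2}\to\frac12,\qquad
\kappa_1-\kappa_2=2\int_B\coth(z/2)\,d\rho\sim\zeta .
\]
Put $q_i=e^{-\kappa_i}$ and
\[
c=\frac{q_1q_2}{q_2-q_1}\sim\frac{e^{-1/2}}\zeta .
\]
On $\{N(B)\ge1\}$ we have $\log(g_1/g_2)\ge(0.8+o(1))\zeta$. Since $(\sqrt e-1)/0.8<0.9$,
\begin{equation}
\int_{N(B)\ge1}\frac{g_1g_2}{g_1-g_2}\le\frac{1-q_1}{(0.8+o(1))\zeta}\le0.9c .
\label{eq:cprime}
\end{equation}

\emph{Step 2: the information outside $B$.} Splitting $\TV=\int(f_2-f_1)_+$ according to $N(B)$ gives
\begin{equation}
\TV=q_2-q_1+\int(q_1h_1-q_2h_2)_++\iint_{N(B)\ge1}(g_2h_2-g_1h_1)_+ .
\label{eq:split}
\end{equation}
For $0<u<v$ and $h,h'\ge0$ we have the identity
\begin{equation}
uh-vh'=\frac{uv}{v-u}\big(\sqrt h-\sqrt{h'}\big)^2-\frac{\big(u\sqrt h-v\sqrt{h'}\big)^2}{v-u}.
\label{eq:ident}
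\end{equation}
The last integrand in \eqref{eq:split} vanishes unless $h_2>h_1$. By \eqref{eq:cprime} and \eqref{eq:ident}, its integral over the spikes in $B$ is at most $0.9c(\sqrt{h_1}-\sqrt{h_2})^2$.

The other integrand vanishes unless $h_1>h_2$, that is, unless $0<Y\le\infty$. By \eqref{eq:ident}, it is then the positive part of
\[
c\big(\sqrt{h_1}-\sqrt{h_2}\big)^2\bigg\{1-\frac{q_1}{q_2}\Big(1-\frac{e^{\kappa_1-\kappa_2}-1}{e^Y-1}\Big)^2\bigg\}.
\]
The expression in braces is at most $1$. Outside the event $W=\{0.95\le Y/\zeta\le1.05\}$ it is at most $0.998$, because $(1-1/1.05)^2>0.002$.

Now $\int(\sqrt{h_1}-\sqrt{h_2})^2=2(1-e^{-\beta'})\le H'^2$. On $W$ we also have $(\sqrt{h_1}-\sqrt{h_2})^2\le2\zeta^2\sqrt{h_1h_2}$. The sets $\{h_1>h_2\}$ and $\{h_2>h_1\}$ are disjoint, so
\begin{equation}
\TV\le q_2-q_1+c\big\{0.998H'^2+4H^2\Q(W)\big\}.
\label{eq:gain}
\end{equation}

\emph{Step 3: the event $W$ is negligible.} Under $\Q$, the variable $V=Y/\zeta$ is a shifted compound Poisson variable. Its L\'evy measure $\nu'$ gives no mass to $[0.9,1.1]$. By \eqref{eq:mom}, $\E_\Q V\to0$ and $\int x^2\nu'(dx)=\Var_\Q V\le\gamma/2$.

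Fix a Lipschitz function $\psi\ge0$ that equals $1$ on $[0.95,1.05]$ and $0$ outside $[0.92,1.08]$. After centering and scaling, \eqref{eq:stein} reads
\[
\E_\Q\big[(V-\E_\Q V)\psi(V)\big]=\int x\,\E_\Q[\psi(V+x)-\psi(V)]\,\nu'(dx).
\]
The left-hand side is at least $0.9\,\Q(W)$. On the right, the difference vanishes if $|V|\le0.02$, and it is $O(|x|)$ otherwise. By Chebyshev's inequality, $\Q(|V|>0.02)=O(\gamma)$. Thus $\Q(W)=O(\gamma^2)$, and \eqref{eq:gain} becomes
\begin{equation}
\TV\le q_2-q_1+(0.998+o(1))\,cH'^2 .
\label{eq:gain2}
\end{equation}

\emph{Step 4: comparison with Example~\ref{ex:count}.} By \eqref{eq:r} and \eqref{eq:tri}, and since $y\to1/\sqrt2$,
\[
1-2r(\beta)-(q_2-q_1)\ge e^{-(y+H_B)^2}-e^{-(y+H)^2}=\big(\sqrt{2/e}+o(1)\big)(H-H_B).
\]
We have $H-H_B\ge H'^2/(2H)$ and $c\sim\sqrt{2/e}/(2H)$. So the right-hand side is at least $(1+o(1))cH'^2$. Together with \eqref{eq:gain2} this gives $\TV\le1-2r(\beta)$, which contradicts \eqref{eq:contra}.
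\end{proof}

\end{document}
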